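\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\allowdisplaybreaks

\title{\bf Temporal Fair Division of Mixed Manna with $k$ Item Types:\\
Envy-Freeness up to $\widetilde O(\sqrt{k})$ Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Indivisible items arrive in a given order and are assigned permanently to
agents with additive valuations, whose values may have either sign. Choi, Li,
and Teh showed that, with at most $k$ item types, an online rule keeps the
allocation envy-free up to $\lceil k/2\rceil$ items after every arrival. We
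prove that $O(\sqrt{k}\log^{3/2}k)$ items suffice when the sequence is known
in advance. This bound holds for any number of agents, any number of items,
and any values. It is an existence result, and we do not claim a polynomial
running time. We also show that advance information is necessary, even for
goods. Among deterministic rules that learn values only on arrival,
$\lceil k/2\rceil$ is exactly optimal for two or more agents. Randomized rules
of this kind still need $k/9$ items on some instances with exponentially many
agents in $k$. Finally, for $m$ goods and $n\ge 2k^2\lceil m/n\rceil^2$
agents, three items suffice when the sequence is known.
\end{abstract}

\section{Introduction}

When a group shares out indivisible resources and duties, its members may
disagree about whether an item is worth having at all. Such a collection of
items is called \emph{mixed manna}. Some envy is usually unavoidable, so
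fairness is measured by the number of items that account for it. An allocation
is \emph{envy-free up to $\ell$ items} (EF$\ell$) if each agent stops envying
any other agent once at most $\ell$ items are disregarded in their two bundles
\citep{lipton2004,budish2011,aziz2022}. For additive valuations, a single
allocation can always be made EF1 \citep{aziz2022}.

The situation changes when items are handed out over time. A roster of shifts
may be drawn up for a whole year, but staff will compare their workloads long
before the year ends. In \emph{temporal fair division}, the planner knows the
arrival sequence and looks for one allocation whose every prefix is fair
\citep{he2019,elkind2025}. We write TEF$\ell$ when every prefix is EF$\ell$.
With three agents, TEF1 can already be impossible, both for goods
\citep{he2019} and for chores \citep{teh2026,chen2026}.

Long sequences often consist of a few kinds of items that recur.
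\citet[Theorem~3.1]{choi2026} proved that every mixed manna instance with at
most $k$ item types has a TEF$\lceil k/2\rceil$ allocation. Their guarantee
depends on nothing but $k$, and their rule is \emph{online}: it never looks at
future items. The rule cycles through the agents separately for each type, and
each comparison between two agents may lose one item for about half of the
types. This leads us to ask:
\begin{quote}
\emph{Must the number of disregarded items grow linearly with the number of
types? Does the answer depend on whether the planner can see the future?}
\end{quote}
We show that linear growth is unavoidable online, and that roughly $\sqrt k$
items suffice in the temporal model.

\subsection{Our Results}

Throughout, valuations are additive, and there are $n$ agents, $m$ items, and
at most $k$ types. Our upper bounds hold after every item arrival and use
knowledge of the whole sequence.

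\paragraph{A sublinear bound for mixed manna.}
Our main result, Theorem~\ref{thm:main}, is that every instance has a
TEF$\ell$ allocation with
\[
\ell=O\bigl(\sqrt k\,\log^{3/2}k\bigr).
\]
It covers the same instances and uses the same fairness notion as the bound
$\lceil k/2\rceil$, and its constant is absolute. The improvement is
asymptotic in $k$. Unlike the cyclic rule, our construction is not online, and
it uses a fixed point that we do not know how to compute in polynomial time.

\paragraph{The three steps.}
A discrepancy argument first gives $\ell=O(\sqrt{k\log k}\,\log(nk))$ for
sequences of any length (Theorem~\ref{thm:few}). This is not enough, since
$k$ types admit $k!$ rankings and the factor $\log n$ can erase the gain. We
therefore show that all but $k^3n$ items can be allocated within the desired
bound, whatever $n$ is (Theorem~\ref{thm:long}). For large $n$, we allocate
these last items with $\ell=O(\sqrt k)$ through an artificial market in which
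debt doubles in every period (Theorem~\ref{thm:many}). For goods with
$n\ge2k^2\lceil m/n\rceil^2$, the market alone gives TEF3
(Corollary~\ref{cor:goods}).

\paragraph{Online rules.}
Consider rules that see the values of an item only when it arrives. For every
$n\ge2$, no deterministic rule improves on $\lceil k/2\rceil$, even for goods
(Theorem~\ref{thm:det}). Thus the rule of \citet{choi2026} is exactly optimal
in its class. If $n$ is a multiple of four, every randomized rule has a fixed
goods instance on which it achieves $\ell<k/9$ with probability at most
$\exp(-n/2^{k+2})$ (Theorem~\ref{thm:rand}).

\subsection{Related Work}

\paragraph{Temporal fair division.}
\citet{he2019} obtain TEF1 for two agents and goods. \citet{elkind2025} treat
chores and several restricted classes, including two item types.
\citet{choi2026} extend the two-type result to mixed manna and to $k$ types.
To our knowledge, theirs is the best previous bound in terms of $k$ alone.
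\citet{teh2026} and \citet{chen2026} study multiplicative relaxations of TEF1
and show that no finite factor can be guaranteed for chores with three or more
agents. \citet{chen2026} also achieves the factor $1/(n-1)$ for goods. Our
bounds allow more deletions but have no multiplicative loss.

\paragraph{Online fair division.}
\citet{benade2024} and \citet{halpern2025} study how envy grows with the
number of arrivals. \citet{cohen2026} show that randomized online rules can
have success probability $e^{-\Omega(n)}$ for any approximation of EF1. Our
lower bounds count deletions as a function of the number of types. They adapt
the folklore binary-search adversary for online interval discrepancy; see
\citet{bansal2020} for that problem and its connection to envy.

\paragraph{Discrepancy.}
\citet{manurangsi2022} use discrepancy to bound EF$\ell$ for groups of agents.
Section~\ref{sec:few} draws on the exponential potential of
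\citet{spencer1977}, the bitwise rounding of \citet{lsv1986}, and recursive
splitting as in \citet{doerr2003}. Our decomposition of intervals follows the
idea of tree-partitions and of two-colorings with small components
\citep{ding1995,alon2003}. A recent preprint bounds Euclidean prefix
discrepancy independently of the sequence length \citep{openai2026}. We do not
use it, because we also need the error of each type to return exactly to zero
after every $n$ copies.

\paragraph{Artificial markets.}
Allocation through artificial money goes back to \citet{hylland1979}.
\citet{budish2011} perturbs budgets to obtain EF1, and \citet{nguyen2023} use
random budgets in a model with arriving agents. We also randomize budgets, and
we round by the Shapley--Folkman argument \citep{starr1969}. The ingredient we
add is a debt rule under which a bundle that is optimal for the whole sequence
is nearly optimal for each prefix.

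\section{Preliminaries}\label{sec:prelim}

Write $[z]=\{1,\dots,z\}$. The agents are $[n]$, where $n\ge2$, and item $o_t$
arrives at time $t\in[m]$. Let $Q_t=\{o_1,\dots,o_t\}$. Every item has a
\emph{type} in $[k]$, where $k\ge2$, and some types may have no copies. Agent
$i$ has value $w_{i,r}\in\mathbb R$ for each item of type $r$, and $v_i(X)$ is
her total value for a set $X$ of items. In a \emph{goods} instance, all values
are nonnegative. An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of the
items, and $A_i^t=A_i\cap Q_t$.

For sets of items $X$ and $Y$, let
\[
e_i(X,Y)=\min\bigl\{|B|+|G| : B\subseteq X,\ G\subseteq Y,\
v_i(X\setminus B)\ge v_i(Y\setminus G)\bigr\}.
\]

\begin{definition}[EF$\ell$ and TEF$\ell$]
An allocation is \emph{EF$\ell$} if $e_i(A_i,A_j)\le\ell$ for all $i\ne j$. It
is \emph{TEF$\ell$} if $e_i(A_i^t,A_j^t)\le\ell$ for all $i\ne j$ and all
$t\in[m]$.
\end{definition}

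In a minimizing pair, agent $i$ values every item of $B$ negatively and every
item of $G$ positively. Hence this is the notion used by \citet{choi2026},
with one item per round. Our upper bounds therefore also hold for any grouping
of the arrivals into rounds.

We use two facts without further comment. First, $e_i(X,Y)\le|X|+|Y|$. Second,
$e_i(X\cup X',Y\cup Y')\le e_i(X,Y)+e_i(X',Y')$ for pairwise disjoint sets. In
particular, if we split the sequence into subsequences and allocate them
separately, their guarantees add.

For each agent, fix a strict ranking of $[k]$ by nonincreasing value. Its $k$
nonempty initial segments are her \emph{top sets}. For $S\subseteq[k]$, let
$\#_S(X)$ be the number of items of $X$ with type in $S$.

\begin{lemma}\label{lem:count}
Let $c\ge0$. If $|X|-|Y|\le c$ and $\#_S(Y)-\#_S(X)\le c$ for every top set
$S$ of agent $i$, then $e_i(X,Y)\le3c$.
\end{lemma}

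The first $n$ copies of a type form its first \emph{block}, the next $n$
copies form its second block, and so on. A sequence is \emph{complete} if
every item lies in a block. A block is \emph{open} at time $t$ if some but not
all of its items lie in $Q_t$.

An \emph{online rule} knows $n$ and $k$. It assigns $o_t$ using only the
values of $o_1,\dots,o_t$, its earlier decisions and, if it is randomized, its
own random choices.

\section{Few Agents}\label{sec:few}

Suppose every agent receives one item from each block. Then only open blocks
cause envy, and at most $k$ blocks are open at a time. Assigning each block in
a random order gives imbalances of order $\sqrt k$ at a typical time. In a
long sequence, however, there can be times at which all open blocks favor the
same agent. The following lemma avoids such times. An \emph{interval} is a
nonempty finite set of consecutive integers, and its \emph{endpoints} are its
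smallest and largest elements.

\begin{lemma}\label{lem:intervals}
There is a function $\Delta(k,M)=O(\sqrt{k\log k}\,\log(kM))$ with the
following property. Let $\mathcal I$ be a finite family of intervals such that
each integer lies in at most $k$ of them, and let $a_I\in[-1,1]^M$ for
$I\in\mathcal I$. Then there are signs $\varepsilon_I\in\{-1,1\}$ such that
\[
\Bigl\|\sum_{I\ni t}\varepsilon_Ia_I\Bigr\|_\infty\le\Delta(k,M)
\quad\text{for every integer }t.
\]
\end{lemma}

The proof arranges the intervals in a tree of batches of size $O(k^2)$. The
contribution of a batch is constant over the time span of each descendant at
least two levels below it. We can therefore sign the even and odd levels
separately, from the root down, and every union bound involves only one batch.

Repeatedly halving the set of agents turns these signs into an allocation. Let
$\Gamma(k,M)=3\Delta(k,2kM)+6$, so that
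$\Gamma(k,M)=O(\sqrt{k\log k}\,\log(kM))$.

\begin{lemma}\label{lem:blocks}
Consider a complete sequence. For each agent $j$, let $\mathcal S_j$ be a
family of at most $M$ subsets of $[k]$. There is an allocation that gives each
agent one item from each block and satisfies
\[
\Bigl|\#_S(A_j^t)-\frac{\#_S(Q_t)}{n}\Bigr|\le\Gamma(k,M)
\quad\text{for all }j\in[n],\ S\in\mathcal S_j,\ t\in[m].
\]
\end{lemma}

Letting each $\mathcal S_j$ contain the top sets of all agents gives our first
guarantee.

\begin{theorem}\label{thm:few}
Every instance has a TEF$\ell$ allocation with
$\ell\le6\Gamma(k,nk)=O(\sqrt{k\log k}\,\log(nk))$.
\end{theorem}

\section{Long Sequences}\label{sec:long}

Lemma~\ref{lem:blocks} has no dependence on $n$ if each agent's bundle is
balanced only on her own top sets. Agent $i$ may then find the bundle of $j$
unbalanced, but only to the extent that their rankings differ. We offset this
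by letting all agents choose between pairs of types. Such a choice leaves no
envy, and it favors each of two agents who choose differently.

We cut the sequence into consecutive \emph{eras} and build a set $R$ of
postponed items. Initially, no pair of types is marked as \emph{compared}. A
type is \emph{full} once $n$ of its copies have arrived in the current era.
Each era is formed as follows.
\begin{enumerate}[(1)]
\item Extend the era until two full types form a pair that is not yet
compared, or until the sequence ends.
\item If such a pair has appeared, the last item made some type $b$ full.
Choose a full type $a\ne b$ that has not been compared with $b$, and take the
era's first $n$ copies of each of $a$ and $b$. Give every agent one of these
items, of the type that she ranks higher. Put the other $n$ items in $R$ and
mark $\{a,b\}$ as compared. We call this step a \emph{comparison}.
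\item For each type, cut its remaining copies in the era into as many
consecutive sets of size $n$ as possible, called \emph{regular blocks}. Put
the fewer than $n$ copies left over in $R$.
\end{enumerate}
The regular blocks of all eras are exactly the blocks of a complete
subsequence. We allocate this subsequence by Lemma~\ref{lem:blocks}, taking
$\mathcal S_j$ to be the top sets of $j$.

\begin{theorem}\label{thm:long}
In every instance, this procedure gives $|R|\le k^3n$, and its allocation of
the items outside $R$ is TEF$\ell$ with $\ell\le6\Gamma(k,k)+6$.
\end{theorem}

To see the idea, consider only the types with regular blocks in the current
era. If a top set of $i$ and an equally large top set of $j$ differ by $d$
exchanges, the regular blocks cost $i$ at most $2d$ further items. But the two
agents then disagree on $d^2$ pairs that were compared earlier, and
$2d-d^2\le1$.

\section{Many Agents and Short Sequences}\label{sec:many}

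It remains to allocate at most $k^3n$ items when $n$ is large. Let
$W_1,\dots,W_L$ be disjoint sets of items, called \emph{windows}. A
\emph{path} is a sequence of types $P=(P_1,\dots,P_L)$ such that $P_s$ occurs
in $W_s$ for each $s$. Given a price $\pi_{s,r}\ge0$ for each type $r$ in each
window $W_s$, define the \emph{debt} along $P$ by
\begin{equation}\label{eq:debt}
d_0(P)=0,\qquad d_s(P)=\max\{0,\ 2d_{s-1}(P)+\pi_{s,P_s}-1\}.
\end{equation}
Thus an agent earns one unit per window, cannot save, and sees her debt double
in each window. She picks her best path subject to a limit, smaller than $1$,
on her final debt.

Take any prefix of an affordable path and replace its last purchase of price
above $1$ by one of price zero. We show that the prefix then ends with no
debt. Any agent could therefore follow this modified prefix and continue along
her own path. Since she chose not to, her own prefix is at least as good when
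her utility is additive.

\begin{lemma}\label{lem:market}
Let $\rho\ge2k^2L$, and suppose every window has at least $n+\rho$ items. Let
$U_1,\dots,U_n$ be arbitrary real functions on paths. There are paths
$P^1,\dots,P^n$, an assignment of distinct items that gives each agent $i$ one
item of type $P^i_s$ from each $W_s$, and a nonempty set $F_s$ of types
occurring in each $W_s$, such that the following hold.
\begin{enumerate}[(i)]
\item At most $\rho$ unassigned items of $W_s$ have a type outside $F_s$.
\item For every agent $j$ and every $b\in[L]$, there is $s\in[b]$ such that,
for all agents $i$ and all $z\in F_s$,
\[
U_i(P^i)\ge
U_i\bigl(P^j_1,\dots,P^j_{s-1},\,z,\,P^j_{s+1},\dots,P^j_b,\,
P^i_{b+1},\dots,P^i_L\bigr).
\]
\end{enumerate}
\end{lemma}

We call the types in $F_s$ \emph{free} in $W_s$. For the \emph{additive
utilities} $U_i(P)=\sum_sw_{i,P_s}$, the terms after window $b$ cancel, and
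(ii) becomes
\begin{equation}\label{eq:exchange}
\sum_{u\le b}w_{i,P^i_u}\ \ge\ \sum_{u\le b,\ u\ne s}w_{i,P^j_u}+w_{i,z}
\qquad\text{for every }z\in F_s.
\end{equation}
For goods, the last term can be dropped.

\begin{corollary}\label{cor:goods}
Every goods instance with $n\ge2k^2\lceil m/n\rceil^2$ has a TEF3 allocation.
\end{corollary}

For mixed manna, $z$ may be a severe chore that neither agent holds, in which
case \eqref{eq:exchange} does not bound the number of deletions. We make sure
that one of the two agents holds an item of a free type in another part of the
allocation. For a type with many copies, everyone receives one of its early
copies. The other early copies are allocated by a series of markets, each of
which uses only items that were free in the previous one.

\begin{theorem}\label{thm:many}
Every mixed manna instance with $n\ge2k^8$ and $m\le k^3n$ has a TEF$\ell$
allocation with $\ell\le16\lceil\sqrt k\rceil+12$.
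\end{theorem}

\section{The General Bound}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $k\ge2$, every additive
mixed manna instance with at most $k$ item types has a TEF$\ell$ allocation
with $\ell\le C\sqrt k\,\log^{3/2}k$.
\end{theorem}

\begin{proof}
If $n<2k^8$, then $\log(nk)=O(\log k)$, and Theorem~\ref{thm:few} applies.
Otherwise, allocate the items outside $R$ by Theorem~\ref{thm:long} and the
subsequence $R$ by Theorem~\ref{thm:many}. The union is TEF$\ell$ with
\[
\ell\le6\Gamma(k,k)+16\lceil\sqrt k\rceil+18=O(\sqrt k\,\log^{3/2}k).\qedhere
\]
\end{proof}

\section{Limits of Online Rules}\label{sec:online}

An online rule must assign a new type without knowing how it compares with
later types. An adversary can then make every type that an agent received
negligible to her, relative to every type that she missed.

\begin{theorem}\label{thm:det}
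Let $n,k\ge2$. For every deterministic online rule, there is a goods instance
with at most $k$ types on which its allocation is not TEF$\ell$ for any
$\ell<\lceil k/2\rceil$.
\end{theorem}

This matches the upper bound of \citet{choi2026}. With enough agents, the
adversary need not observe the assignments, because a random guess will be
correct for someone.

\begin{theorem}\label{thm:rand}
Let $k\ge2$ and let $n$ be a multiple of four. For every randomized online
rule, there is a fixed goods instance with at most $k$ types on which the
final allocation is EF$\ell$ for some $\ell<k/9$ with probability at most
$\exp(-n/2^{k+2})$.
\end{theorem}

\section{Conclusion}

Over all numbers of agents, the best online guarantee for $k$ item types is
linear in $k$. When the sequence is known, $O(\sqrt k\log^{3/2}k)$ deletions
always suffice for additive mixed manna. We have no matching lower bound in
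the temporal model, and we know of none that grows with $k$. It also remains
open whether a sublinear bound in $k$ alone can be achieved in polynomial
time.

\newpage
\appendix

\section*{APPENDIX}

\section{Omitted Proofs from Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:count}}

The counts are integers, so we may assume that $c$ is an integer. Obtain $Y'$
from $Y$ by deleting the $c$ positive items that $i$ values most, and obtain
$X'$ from $X$ by deleting the $2c$ negative items that she values least. If
there are fewer such items, delete all of them.

Fix $x>0$. The set of types with value at least $x$ is empty or a top set.
Hence $Y'$ has no more items of value at least $x$ than $X'$ has. The set $S$
of types with value greater than $-x$ is also empty or a top set, and
\[
(|X|-\#_S(X))-(|Y|-\#_S(Y))\le2c.
\]
Hence $X'$ has no more items of value at most $-x$ than $Y'$ has. Integrating
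both comparisons over $x>0$ gives $v_i(X')\ge v_i(Y')$.

\section{Omitted Proofs from Section~\ref{sec:few}}

\subsection{Proof of Lemma~\ref{lem:intervals}}

Set
\[
q=\lceil\log_2k\rceil,\qquad
\kappa=\sqrt{8\ln\bigl(12k^2(q+2M)\bigr)},\qquad
\Lambda=25\kappa^2q.
\]
We prove the lemma with $\Delta(k,M)=2+2\sqrt{2\Lambda k\ln(2M)}$, which has
the stated order.

\paragraph{Step 1: signing one batch.}
Let $\mathcal B\subseteq\mathcal I$ contain at most $3k^2$ intervals, and let
$g_I\in[-1,1]$ be given for each $I\in\mathcal B$. Write
$\mathcal B(t)=\{I\in\mathcal B:t\in I\}$. We claim that there are signs such
that, for every $t$,
\begin{equation}\label{eq:batch}
\sum_{I\in\mathcal B(t)}\varepsilon_Ig_I\le\frac{|\mathcal B(t)|}{k}
\qquad\text{and}\qquad
\Bigl\|\sum_{I\in\mathcal B(t)}\varepsilon_Ia_I\Bigr\|_\infty^2
\le\Lambda|\mathcal B(t)|.
\end{equation}

For $c\in[q]$, put $I\in\mathcal B$ in \emph{class $c$} if
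$2^{-c}<|g_I|\le2^{1-c}$. Let $h_c(t)$ be the number of class-$c$ intervals
containing $t$. For $I$ in class $c$, define
\[
D_I=\min_{t\in I}h_c(t),\qquad \beta_I=\min\{1,\kappa/\sqrt{D_I}\}.
\]
Choose the signs independently with
$\mathbb E\varepsilon_I=-\beta_I\operatorname{sgn}(g_I)$. An interval in no
class has $|g_I|\le1/k$, and we set $\beta_I=0$ for it.

Fix $t$ and a class $c$, and write $h=h_c(t)$. Consider the sum of
$\varepsilon_Ig_I$ over the class-$c$ intervals containing $t$. Each of them
has $D_I\le h$. If $h\le\kappa^2$, all their biases equal $1$, so the sum is
nonpositive. Otherwise its mean is at most $-\kappa\sqrt h\,2^{-c}$, and each
term lies in a range of length at most $2^{2-c}$. By Hoeffding's inequality,
the sum is positive with probability at most $e^{-\kappa^2/8}$. Thus the first
inequality in \eqref{eq:batch} fails at $t$ with probability at most
$qe^{-\kappa^2/8}$.

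We next bound the total bias of the same $h$ intervals. Let $\alpha_I$ be the
position of $I$ when they are sorted by increasing left endpoint, and let
$\alpha'_I$ be its position when they are sorted by decreasing right endpoint.
Every $t'\in I$ with $t'\le t$ lies in at least $\alpha_I$ of them, and every
$t'\in I$ with $t'\ge t$ lies in at least $\alpha'_I$ of them. So
$D_I\ge\min\{\alpha_I,\alpha'_I\}$, and their biases sum to at most
$2\kappa\sum_{u=1}^hu^{-1/2}\le4\kappa\sqrt h$. Summing over classes and using
the Cauchy--Schwarz inequality gives
\[
\sum_{I\in\mathcal B(t)}\beta_I\le4\kappa\sqrt{q|\mathcal B(t)|}.
\]
This bounds the absolute value of the mean of each coordinate of
$\sum_{I\in\mathcal B(t)}\varepsilon_Ia_I$. By Hoeffding's inequality, a
coordinate deviates from its mean by more than $\kappa\sqrt{|\mathcal B(t)|}$
with probability at most $2e^{-\kappa^2/2}$. Thus the second inequality in
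\eqref{eq:batch} fails at $t$ with probability at most $2Me^{-\kappa^2/2}$.

There are at most $2|\mathcal B|\le6k^2$ distinct nonempty sets
$\mathcal B(t)$. The total failure probability is therefore at most
$6k^2(q+2M)e^{-\kappa^2/8}=1/2$, which proves the claim.

\paragraph{Step 2: a tree of batches.}
Each node of the tree is an interval $J$ with a nonempty set $Z_J\subseteq J$
of marked points. Its \emph{batch} is
\[
\mathcal B_J=\{I\in\mathcal I: I\subseteq J,\ I\cap Z_J\ne\varnothing\}.
\]
The root is an interval containing all members of $\mathcal I$, with only its
smallest point marked. The children of $J$ are the maximal intervals in
$J\setminus Z_J$. In a child $J'$, we mark $\min J'$ and every endpoint of a
member of $\mathcal B_J$ that lies in $J'$. Children are strictly shorter than
their parents, so the tree is finite. It has three properties.
\begin{enumerate}[(a)]
\item \emph{The batches partition $\mathcal I$.} An interval contained in $J$
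either meets $Z_J$ and lies in no child, or misses $Z_J$ and lies in exactly
one child.
\item \emph{Every batch has at most $3k^2$ members.} A member of
$\mathcal B_J$ that meets a child $J'$ also has a point outside $J'$. It
therefore has at most one endpoint in $J'$, and it contains one of the two
integers adjacent to $J'$. There are at most $2k$ such members. Hence each
node has at most $2k+1$ marked points, and each batch has at most
$k(2k+1)\le3k^2$ members.
\item \emph{If $J''$ is a descendant of $J$ at least two levels below it, then
each $I\in\mathcal B_J$ contains $J''$ or is disjoint from it.} Indeed, each
endpoint of $I$ is marked in $J$ or in a child of $J$, so it is not in $J''$.
\end{enumerate}

\paragraph{Step 3: combining the batches.}
We sign the batches at even depth and those at odd depth separately. Fix one
parity and process its nodes by increasing depth. Let
\[
\lambda=\sqrt{\frac{2\ln(2M)}{\Lambda k}},\qquad
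\Phi(x)=\sum_{p\in[M]}\ \sum_{\eta\in\{-1,1\}}e^{\lambda\eta x_p}
\quad(x\in\mathbb R^M).
\]
At a node $J$, take $t\in J$ and let $x$ be the sum of $\varepsilon_Ia_I$ over
all intervals $I\ni t$ in the batches of proper ancestors of the same parity.
By~(c), $x$ does not depend on the choice of $t\in J$. Let $\mu$ give the pair
$(p,\eta)$ probability $e^{\lambda\eta x_p}/\Phi(x)$. Sign $\mathcal B_J$ by
Step~1 with $g_I=\mathbb E_\mu[\eta a_{I,p}]$.

For $t\in J$, put $y=\sum_{I\in\mathcal B_J(t)}\varepsilon_Ia_I$. Hoeffding's
lemma and \eqref{eq:batch} give
\[
\ln\frac{\Phi(x+y)}{\Phi(x)}
=\ln\mathbb E_\mu e^{\lambda\eta y_p}
\le\lambda\,\mathbb E_\mu[\eta y_p]+\frac{\lambda^2}{2}\|y\|_\infty^2
\le\Bigl(\frac\lambda k+\frac{\lambda^2\Lambda}{2}\Bigr)|\mathcal B_J(t)|.
\]
Now fix $t$. The nodes containing $t$ form a path from the root, and their
batches include every interval containing $t$. Sum the last inequality over
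the nodes of the chosen parity on this path. The numbers $|\mathcal B_J(t)|$
add up to at most $k$, and $\Phi(0)=2M$. Hence the total contribution $x^*$ of
this parity at $t$ satisfies
\[
\|x^*\|_\infty\le\frac{\ln\Phi(x^*)}{\lambda}
\le\frac{\ln(2M)}{\lambda}+1+\frac{\lambda\Lambda k}{2}
=\frac{\Delta(k,M)}2.
\]
Adding the two parities proves the lemma.

\subsection{Proof of Lemma~\ref{lem:blocks}}

Write $\Delta=\Delta(k,2kM)$. We split the agents and items recursively,
starting with all of them. Suppose a group of $g\ge2$ agents holds a set $X$
with $g$ items from every block. Split the group into parts of sizes
$g_1=\lfloor g/2\rfloor$ and $g_2=\lceil g/2\rceil$. We choose
$X_1\subseteq X$ with $g_1$ items from every block for the first part, and
give $X_2=X\setminus X_1$ to the second. Define
\[
E(S,t)=\#_S(X_1\cap Q_t)-\frac{g_1}{g}\#_S(X\cap Q_t).
\]

\paragraph{Large groups.}
If $g>2k$, put the $u$-th item of $X$ in each block into $X_1$ exactly when
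$\lfloor ug_1/g\rfloor>\lfloor(u-1)g_1/g\rfloor$. Each type contributes less
than $1$ in absolute value to $E(S,t)$. So $|E(S,t)|\le k$ for all $S$ and $t$.

\paragraph{Small groups.}
If $g\le2k$, let $\mathcal S$ be the union of the families $\mathcal S_j$ over
the group, so that $|\mathcal S|\le2kM$. We achieve $|E(S,t)|\le\Delta+1$ for
all $S\in\mathcal S$ and all $t$.

Choose $p$ with $2^p\ge m$. Give each item of $X$ a weight in $[0,1]$ that is
a multiple of $2^{-p}$ and is within $2^{-p}$ of $g_1/g$, so that the weights
in each block sum to $g_1$. For every $S$ and $t$, the total weight of the
items in $X\cap Q_t$ with type in $S$ is within $1$ of
$(g_1/g)\#_S(X\cap Q_t)$.

For $c=p,p-1,\dots,1$, suppose all weights are multiples of $2^{-c}$. Each
block has an even number of items whose weight is an odd multiple, because its
total weight is an integer. Pair these items consecutively in arrival order
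within the block. To a pair $(o_u,o_{u'})$ of type $r$, with $u<u'$, associate
the interval $I=\{u,\dots,u'-1\}$ and the vector
$a_I=(\mathbf 1[r\in S])_{S\in\mathcal S}$, padded with zeros to dimension
$2kM$. Intervals of the same type are disjoint, so
Lemma~\ref{lem:intervals} applies. Add $\varepsilon_I2^{-c}$ to the weight of
$o_u$ and subtract it from the weight of $o_{u'}$.

The weights remain in $[0,1]$, become multiples of $2^{-(c-1)}$, and keep
their block sums. The total weight associated with $S\in\mathcal S$ and $t$
changes by $2^{-c}\sum_{I\ni t}\varepsilon_Ia_{I,S}$, which is at most
$2^{-c}\Delta$ in absolute value. At the end, let $X_1$ be the items of weight
$1$. Summing over $c$ gives $|E(S,t)|\le\Delta+1$.

\paragraph{Total error.}
Fix $j$, $S\in\mathcal S_j$, and $t$, and follow the groups containing $j$.
The count per agent, $\#_S(X\cap Q_t)/g$, starts at $\#_S(Q_t)/n$ and ends at
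$\#_S(A_j^t)$. Passing to a part of size $g_a$ changes it by
$\pm E(S,t)/g_a$. Each split multiplies the group size by at most $2/3$. Parts
of large groups have size at least $k$, so the splits of large groups
contribute at most $\sum_{u\ge0}(2/3)^u=3$. The splits of small groups
contribute at most $3(\Delta+1)$. The total is at most $\Gamma(k,M)$.

\subsection{Proof of Theorem~\ref{thm:few}}

Append copies at the end of the sequence to make it complete. Apply
Lemma~\ref{lem:blocks} with $M=nk$, letting every $\mathcal S_j$ consist of
the top sets of all agents. Then
$|\#_S(A_j^t)-\#_S(A_i^t)|\le2\Gamma(k,nk)$ for all $i,j,t$ and every top set
$S$ of $i$, including $S=[k]$. Lemma~\ref{lem:count} gives the bound.
Discarding the appended copies does not affect any original prefix.

\section{Omitted Proofs from Section~\ref{sec:long}}

\subsection{Proof of Theorem~\ref{thm:long}}

Every era except possibly the last marks a new pair, so there are at most
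$\binom k2+1\le k^2$ eras. An era with a comparison puts into $R$ the $n$
unused comparison items and fewer than $n$ further copies of each type other
than $b$. An era without a comparison puts in fewer than $n$ copies of each
type. So each era contributes at most $kn$ items, and $|R|\le k^3n$.

Let $A$ be the allocation of the items outside $R$, and write
$\Gamma=\Gamma(k,k)$. Fix a time $t$, and let $V$ be the set of types that
have a regular block in the era containing $t$. Any two types of $V$ were
compared in an earlier era. If the current era has no comparison, this holds
because both types become full in it. Otherwise $b\notin V$, since the era has
exactly $n$ copies of $b$. Both types are then full before the era's last
item, and the era would have ended sooner had they not been compared.

\paragraph{Regular blocks.}
For an agent $j$ and a type $r$, let $\delta_{j,r}$ be the number of regular
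type-$r$ items in $A_j^t$, minus $1/n$ times the number of regular type-$r$
items in $Q_t$. Every agent receives one item from every regular block. Hence
$|\delta_{j,r}|\le1$, and $\delta_{j,r}=0$ for $r\notin V$. By
Lemma~\ref{lem:blocks}, $|\sum_{r\in S}\delta_{j,r}|\le\Gamma$ whenever $S$ is
a top set of $j$ or is empty.

Fix agents $i\ne j$ and a top set $S$ of $i$. Choose $S'$, a top set of $j$ or
the empty set, with $|S'\cap V|=|S\cap V|$. Put
\[
V^+=(S\setminus S')\cap V,\qquad V^-=(S'\setminus S)\cap V,\qquad
d=|V^+|=|V^-|.
\]
The contribution of regular items to $\#_S(A_j^t)-\#_S(A_i^t)$ is
\[
\sum_{r\in S}\delta_{j,r}-\sum_{r\in S}\delta_{i,r}
\le\sum_{r\in S'}\delta_{j,r}+2d+\Gamma\le2\Gamma+2d.
\]

\paragraph{Comparisons.}
In a comparison from an earlier era, agent $i$ ranks her own item at least as
high as the item of $j$. Its contribution to $\#_S(A_j^t)-\#_S(A_i^t)$ is
therefore nonpositive. For $r\in V^+$ and $r'\in V^-$, agent $i$ ranks $r$
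above $r'$, while agent $j$ ranks $r'$ above $r$. The comparison of this pair
gave $i$ a type in $S$ and gave $j$ a type outside $S$, so it contributes
$-1$. There are $d^2$ such pairs. The comparison of the current era, if there
is one, contributes at most $1$. In total,
\[
\#_S(A_j^t)-\#_S(A_i^t)\le2\Gamma+2d-d^2+1\le2\Gamma+2.
\]
Finally, $[k]$ is a top set of both agents, and each earlier comparison gave
each of them one item. So $|A_i^t|-|A_j^t|\le2\Gamma+1$.
Lemma~\ref{lem:count} now gives $e_i(A_i^t,A_j^t)\le6\Gamma+6$.

\section{Omitted Proofs from Section~\ref{sec:many}}

\subsection{Proof of Lemma~\ref{lem:market}}

A \emph{commodity} is a pair $(s,r)$ such that type $r$ occurs in $W_s$. There
are at most $K=kL$ commodities. Let $c_{s,r}$ be the number of type-$r$ items
in $W_s$, and define the target $\tau_{s,r}=\max\{0,c_{s,r}-K\}$. Since
$\rho\ge2kK$,
\begin{equation}\label{eq:supply}
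\sum_r\tau_{s,r}\ge n+\rho-kK>n\qquad\text{for every }s.
\end{equation}
By \eqref{eq:debt}, a debt above $1$ stays above $1$. Hence
\begin{equation}\label{eq:solvent}
d_L(P)\le1\quad\Longrightarrow\quad d_s(P)\le1\text{ for every }s.
\end{equation}

\paragraph{Prices.}
For each agent $i$, fix a strict ranking of the paths that is consistent with
$U_i$. Let $\pi$ assign a price in $[0,3]$ to each commodity. For now, compute
debts with the shifted prices $\pi_{s,r}-\min_{r'}\pi_{s,r'}$, so that some
path has final debt zero. Agent $i$ draws a limit $\theta_i$ uniformly from
$(0,1)$ and chooses her highest-ranked path with $d_L(P)\le\theta_i$. She
chooses $P$ with probability
\[
f_{i,P}(\pi)=\max\Bigl\{0,\ \min\bigl(\{1\}\cup
\{d_L(P'):i\text{ ranks }P'\text{ above }P\}\bigr)-d_L(P)\Bigr\},
\]
which is continuous in $\pi$. So is the expected demand
$D_{s,r}(\pi)=\sum_i\sum_{P:P_s=r}f_{i,P}(\pi)$. By Brouwer's theorem, there
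is a price vector $\pi$ with
\[
\pi_{s,r}=\min\bigl\{3,\ \max\{0,\ \pi_{s,r}+D_{s,r}(\pi)-\tau_{s,r}\}\bigr\}
\qquad\text{for every commodity }(s,r).
\]
Fix this vector. If $D_{s,r}<\tau_{s,r}$ then $\pi_{s,r}=0$, and if
$D_{s,r}>\tau_{s,r}$ then $\pi_{s,r}=3$.

The total demand in each window is $n$. By \eqref{eq:supply}, the set
$F_s=\{r:\pi_{s,r}=0\}$ is nonempty, so the shifted prices equal $\pi$. A
purchase at price $3$ creates a debt of at least $2$, so by
\eqref{eq:solvent} a commodity of price $3$ has no demand. It follows that
$D_{s,r}\le\tau_{s,r}$ for every commodity, with equality if $r\notin F_s$.

\paragraph{Rounding.}
Consider the nonnegative vectors $(y_{i,P})$ that are supported on the pairs
with $f_{i,P}(\pi)>0$, satisfy $\sum_Py_{i,P}=1$ for each $i$, and generate
demand $D_{s,r}$ for each commodity. They form a nonempty polytope. A vertex
of it has at most $n+K$ positive coordinates, so at most $K$ agents have more
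than one path in their support at that vertex. Let $P^i$ be any path in the
support of agent $i$ at the vertex. The number of agents who use a commodity
$(s,r)$ then differs from $D_{s,r}$ by at most $K$.

If $\tau_{s,r}=0$, then $D_{s,r}=0$ and no agent uses $(s,r)$. Otherwise at
most $\tau_{s,r}+K=c_{s,r}$ agents use it. Hence the paths can be realized by
distinct items. If $r\notin F_s$, at most $c_{s,r}-\tau_{s,r}+K\le2K$ items of
type $r$ in $W_s$ remain unassigned. Since $2kK\le\rho$, this proves~(i).

\paragraph{Exchange.}
Since $f_{i,P^i}(\pi)>0$, each $P^i$ is the choice of agent $i$ for some limit
$\theta_i\in(0,1)$. Fix $j$ and $b$. Let $s$ be the last index in $[b]$ at
which $P^j$ pays a price above $1$, or let $s=1$ if there is none. In the
first case, \eqref{eq:solvent} gives
\[
2d_{s-1}(P^j)+\pi_{s,P^j_s}-1\le1,
\]
so $2d_{s-1}(P^j)-1<0$. The latter inequality also holds in the second case,
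because $d_0=0$.

Let $H$ be the path on the right side of (ii). It agrees with $P^j$ before
window $s$ and pays nothing in window $s$, so $d_s(H)=0$. It pays at most $1$
in each of the windows $s+1,\dots,b$, so $d_b(H)=0\le d_b(P^i)$. After window
$b$ it agrees with $P^i$. The recursion \eqref{eq:debt} is nondecreasing in
the previous debt, so $d_L(H)\le d_L(P^i)\le\theta_i$. Thus $H$ was available
to agent $i$, and $U_i(P^i)\ge U_i(H)$.

\subsection{Proof of Corollary~\ref{cor:goods}}

Let $L=\lceil m/n\rceil$ and $\rho=2k^2L$. Append copies of an existing type
until there are $L(n+\rho)$ items, and cut the sequence into $L$ consecutive
windows of size $n+\rho$. Apply Lemma~\ref{lem:market} with the additive
utilities. Give the $L\rho\le n$ unassigned items to distinct agents.

Fix $i\ne j$ and a time at which exactly $b$ windows have fully arrived. From
the bundle of $j$, delete her leftover item and her market item from window
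$b+1$, if present. If $b\ge1$, also delete her market item from the window $s$
in \eqref{eq:exchange}. All values are nonnegative, so $i$ no longer envies
$j$. Finally, discard the appended copies.

\subsection{Proof of Theorem~\ref{thm:many}}

Let $h=\lceil\sqrt k\rceil$ and $\rho=2k^5$. Then $2\le h\le k\le h^2$ and
$k^3\rho\le n$. Every application of Lemma~\ref{lem:market} below has at most
$k^3$ windows, so $\rho$ is large enough. We skip an application that has no
windows. The allocation has four parts.

\paragraph{Part 1: common blocks.}
Divide the types with at least $hn$ copies into at most $h$ sets of size at
most $h$. Within each set, we select one block per type as in the moving-knife
procedure of \citet{dubins1961}. In step $u=1,2,\dots$, consider the types
without a selected block, take the one whose $u$-th block ends first, and
select that block. Every block selected in a later step starts after this
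block ends. Hence at most one selected block per set is open at any time.

Call the selected blocks \emph{common}, and give each agent one item from each
of them. At most $h$ common blocks are open at any time, and each lies among
the first $hn$ copies of its type.

\paragraph{Part 2: late items.}
An item is \emph{late} if at least $hn$ copies of its type precede it. Cut the
subsequence of late items into consecutive windows of size $n+\rho$, and set
aside the fewer than $n+\rho$ items at its end. There are at most $k^3$
windows. Apply Lemma~\ref{lem:market} with the additive utilities, and set
aside the $\rho$ unassigned items of each window.

\paragraph{Part 3: early items.}
An item is \emph{early} if it is neither late nor in a common block. There are
at most $khn$ early items. Cut their subsequence into consecutive windows of
size $h(n+\rho)$, and set aside the fewer than $h(n+\rho)$ items at its end.
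There are at most $k$ windows. We allocate them in $h$ \emph{layers}, each of
which gives every agent one item per window. Before layer $a$, every window
has $(h-a+1)(n+\rho)$ items left.

For $a=1,\dots,h-1$, apply Lemma~\ref{lem:market} with the additive utilities
to what remains of the windows. In each window, set aside exactly $\rho$
unassigned items, including all unassigned items whose type is not free. This
is possible by~(i). Consequently,
\begin{equation}\label{eq:free}
\text{every item assigned after layer $a$ has a type that was free in its
window in layer $a$.}
\end{equation}

For layer $h$, divide the windows into at most $h$ \emph{runs}, each
consisting of at most $h$ consecutive windows. Apply Lemma~\ref{lem:market}
separately to each run. This time, let $U_i(P)$ be the largest total value to
$i$ that remains after deleting at most two entries of $P$. Set aside the last
$\rho$ items of each window.

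\paragraph{Part 4: items set aside.}
The number of items set aside is at most
\[
(n+\rho)+k^3\rho+h(n+\rho)+kh\rho\le(2h+4)n.
\]
Assign them so that each agent receives at most $2h+4$.

\medskip
Now fix agents $i\ne j$ and a time $t$. We count the deletions needed to
remove the envy of $i$ toward $j$. Part~4 needs at most $4h+8$.

\paragraph{Deletions for Parts 1 and 2.}
Delete both agents' items from the open common blocks and from the late window
that has partly arrived, if any. This takes at most $2h+2$ deletions. The
remaining common blocks give the two agents bundles of equal value to $i$.

Suppose $b\ge1$ late windows have fully arrived, since otherwise nothing more
is needed. Take $s\le b$ and $z\in F_s$ as in \eqref{eq:exchange}. A late copy
of type $z$ has arrived, so the common block of type $z$ exists and has fully
arrived. Delete the item of $i$ in that block and the item of $j$ in late
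window $s$. By \eqref{eq:exchange}, no envy remains. Parts~1 and~2 thus need
at most $2h+4$ deletions.

\paragraph{Deletions for Part 3.}
Delete both agents' items from the early window that has partly arrived, if
any. This takes at most $2h$ deletions. Again suppose that $b\ge1$ windows
have fully arrived. Let $X^a$ and $Y^a$ be the layer-$a$ items of $i$ and $j$,
respectively, in these $b$ windows.

For each $a\le h-1$, inequality \eqref{eq:exchange} provides a window
$s_a\le b$. Let $y_a$ be the layer-$a$ item of $j$ in that window. For
$a\le h-2$, let $z_a$ be the layer-$(a+1)$ item of agent $i$ in window $s_a$.
Let $z_{h-1}$ be the layer-$h$ item of agent $j$ in window $s_{h-1}$. By
\eqref{eq:exchange} and \eqref{eq:free},
\begin{equation}\label{eq:layer}
v_i(X^a)\ge v_i(Y^a\setminus\{y_a\})+v_i(z_a)\qquad(1\le a\le h-1).
\end{equation}

Next consider layer $h$ in a run that lies entirely within the first $b$
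windows. Apply Lemma~\ref{lem:market}(ii) to the whole run. It gives
$U_i(P^i)\ge U_i(H)$, where $H$ is $P^j$ with one entry replaced. To bound
$U_i(H)$ from below, delete the replaced entry, and also delete the entry in
window $s_{h-1}$ if that window belongs to the run. What remains consists of
items of $j$. Hence the envy within this run is removed by deleting at most
two items of $i$ and at most two items of $j$, where the latter include
$z_{h-1}$ if it belongs to the run.

At most one run lies partly within the first $b$ windows. From it, delete all
items of $X^h\cup Y^h$, of which there are at most $2h$. Altogether we obtain
$B\subseteq X^h$ and $G\subseteq Y^h$ such that
\begin{equation}\label{eq:last}
v_i(X^h\setminus B)\ge v_i(Y^h\setminus G),\qquad z_{h-1}\in G,\qquad
|B|+|G|\le6h.
\end{equation}
Let $X=\bigcup_aX^a$ and $Y=\bigcup_aY^a$. The items $z_1,\dots,z_{h-2}$ lie
in $X^2,\dots,X^{h-1}$, respectively, so they are distinct and outside $B$.
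Adding \eqref{eq:layer} and \eqref{eq:last} gives
\[
v_i\Bigl(X\setminus\bigl(B\cup\{z_1,\dots,z_{h-2}\}\bigr)\Bigr)\ \ge\
v_i\Bigl(Y\setminus\bigl((G\setminus\{z_{h-1}\})\cup
\{y_1,\dots,y_{h-1}\}\bigr)\Bigr).
\]
This uses at most $8h$ deletions. Including the partly arrived window, Part~3
needs at most $10h$.

The total over all parts is at most $(4h+8)+(2h+4)+10h=16h+12$.

\section{Omitted Proofs from Section~\ref{sec:online}}

Both proofs use the following valuations. For $\sigma\in\{-1,1\}^k$, give type
$r$ the positive value
\[
u_\sigma(r)=(k+1)^{E_r},\qquad E_r=\sum_{s<r}\sigma_s2^{k-s}.
\]
This value depends only on $\sigma_1,\dots,\sigma_{r-1}$. For $r<r'$, the
difference $E_{r'}-E_r$ is a nonzero integer with the sign of $\sigma_r$.
Hence, whichever of $r$ and $r'$ is smaller, $\sigma_r=1$ and $\sigma_{r'}=-1$
imply $u_\sigma(r')\ge(k+1)u_\sigma(r)$. In particular,
\begin{equation}\label{eq:dominate}
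\text{one item of sign $-1$ is worth more than any bundle of at most $k$ items
of sign $1$,}
\end{equation}
where the sign of an item of type $r$ is $\sigma_r$.

\subsection{Proof of Theorem~\ref{thm:det}}

Agents $1$ and $2$ have valuations $u_\sigma$ and $u_{-\sigma}$, and all other
agents value every item at $1$. We choose $\sigma$ in $k$ phases. In phase
$r$, present copies of type $r$ until agent $1$ or agent $2$ receives one. Set
$\sigma_r=1$ if agent $1$ receives it, and $\sigma_r=-1$ otherwise. The values
in phase $r$ depend only on earlier phases, so this is well defined.

If a phase never ends, some other agent collects arbitrarily many copies of a
type that agent $1$ values positively, while the bundle of agent $1$ stays
fixed. Some finite prefix is then not EF$k$, and we stop there.

Otherwise, agents $1$ and $2$ end with $k$ items between them, so one of them
holds at least $\lceil k/2\rceil$. In the valuation of the other agent, these
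items have sign $-1$ and her own items have sign $1$. By \eqref{eq:dominate},
her envy persists until all of these items are deleted. Since the rule is
deterministic, it behaves in the same way when the resulting sequence is fixed
in advance.

\subsection{Proof of Theorem~\ref{thm:rand}}

Present $n/2$ copies of type $1$, then $n/2$ copies of type $2$, and so on up
to type $k$. Let $3n/4$ agents value every item at $1$. Each of the other
$n/4$ agents $i$ has valuation $u_{\sigma^i}$, where all signs $\sigma^i_r$
are independent and uniform. Call such an agent \emph{unlucky} if, for every
$r$, we have $\sigma^i_r=1$ exactly when she receives a copy of type $r$.

Fix the random choices of the rule. The assignment of type $r$ is determined
by the signs with index less than $r$. Conditional on those signs, each of the
$n/4$ agents meets the requirement for type $r$ independently with probability
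$1/2$. Hence the probability that no agent is unlucky is
\[
(1-2^{-k})^{n/4}\le\exp(-n/2^{k+2}).
\]

Suppose that agent $i$ is unlucky and that the final allocation is EF$\ell$
with $\ell<k/9$. There are $kn/2$ items, so some agent with unit values holds
at most $2k/3$ of them. Her comparison with $i$ gives
$|A_i|\le2k/3+\ell\le k$. Thus $i$ misses at least $k/3-\ell$ types. Each of
these has $n/2$ copies, so some other agent holds at least $(k/3-\ell)/2$
items of the missed types. By \eqref{eq:dominate}, all of these items must be
deleted to remove the envy of $i$. This gives $\ell\ge(k/3-\ell)/2$, that is,
$\ell\ge k/9$, a contradiction.

So the rule achieves $\ell<k/9$ with probability at most $\exp(-n/2^{k+2})$,
taken over the signs and its own random choices. By averaging, the same bound
holds for some fixed choice of the signs.

\end{document}
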